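# Fictitious Play in Aggregative Games with Monotone Best Responses and Diminishing Returns

Claude

*Autonomous unpublished manuscript*

**Abstract** Berger (2003) proved that fictitious play converges in nondegenerate two-player games with ordinal complementarities and diminishing marginal returns. We study games with any number of players, each of whom responds to the empirical distribution of her opponents' joint play. Suppose that strategy sets are compact intervals, that payoffs are continuous and strictly concave in a player's own strategy, and that best responses are either all nondecreasing or all nonincreasing functions of the opponents' total. Then fictitious play approaches the set of pure Nash equilibria, and so does every learning process whose average optimization error vanishes. This covers Cournot oligopoly with concave demand and convex costs. In generic finite aggregative games with ordinal complementarities and diminishing marginal returns, play settles on a strict equilibrium in finite time. Finally, for weighted totals with an irreducible matrix of weights between types of players, convergence holds in all smooth games with any number of players per type if and only if the weights are symmetric up to positive scaling.

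*Journal of Economic Literature* classification numbers: C72, C73, D43, D83.

**Key words** Fictitious Play, Aggregative Games, Ordinal Complementarities, Strategic Substitutes, Cournot Oligopoly.

## 1 Introduction

Under *fictitious play* (FP), due to Brown (1951), each player chooses in every round a best response to the empirical distribution of her opponents' past play. Krishna (1992) showed that, with a suitable tie-breaking rule, this process approaches equilibrium in bimatrix games with strategic complementarities and diminishing marginal returns. Berger (2003, 2008) showed that in nondegenerate bimatrix games the tie-breaking rule can be dropped and the complementarities need only be ordinal. His proof follows the sequence of play on the planar grid of strategy pairs, and so is tied to two players.

Most applications have many players. Oligopoly, public goods, team production and search are typically modelled as *aggregative* games, in which a player reacts to the total of the others' strategies. The standard convergence theorems leave many of these models out. Those of Milgrom and Roberts (1991) need dominance solvability, which fails even in linear Cournot oligopoly with three firms (Bernheim, 1984). That of Monderer and Shapley (1996) needs a weighted potential, which is in general lost when demand is nonlinear. Ewerhart and Valkanova (2020) treat networks of two-person games. For related algorithms, Even-Dar et al. (2009) assume that payoffs are convex in the opponents' strategies, and Bichler et al. (2026) obtain convergence to the set of correlated rationalizable strategies.

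More is known about processes that do not involve probabilistic beliefs. Thorlund-Petersen (1990) studied Cournot firms that respond to the *mean* of their rivals' past output. Kukushkin (2004), Dubey et al. (2006) and Jensen (2010) constructed potentials for best-response adjustment in aggregative games with monotone best responses. Bayer et al. (2021) studied one-player-at-a-time adjustment on weighted networks. Ghosh (2026) treats players who move continuously, at fixed rates, towards their current best responses. These processes are determined by the reaction curves. Fictitious play is not, since the best response to a distribution depends on cardinal payoffs.

We show that the reaction curves nevertheless suffice to guarantee convergence. Throughout, beliefs concern the opponents' *joint* play. When payoffs depend only on the total, this just means that a player keeps a record of the totals she has faced. We prove three theorems.

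First, let strategy sets be compact intervals and let payoffs be continuous and strictly concave in a player's own strategy. If best responses are all nondecreasing, or all nonincreasing, in the opponents' total, then FP approaches the set of pure equilibria (Theorem 1). No smoothness, genericity or uniqueness of equilibrium is needed. The conclusion survives optimization errors that vanish on average, so it also holds for exponential weights and for players who use different rules of this kind.

Second, Berger's theorem extends to generic finite aggregative games with any number of players. Under ordinal complementarities and diminishing marginal returns, play is eventually constant at a strict equilibrium (Theorem 2).

Third, let players react to weighted totals, with weights that depend on their types and form an irreducible matrix. Convergence holds in all smooth games with these weights, and any number of players per type, exactly when the matrix is symmetric up to positive scaling of its rows (Theorem 3).

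Section 2 gives the definitions, and Section 3 collects properties of FP under diminishing marginal returns. Sections 4, 5 and 6 prove the three theorems. Section 7 discusses their limits.

## 2 Notation and Definitions

### 2.1 Fictitious Play

There are $n\ge2$ players. In an *interval game*, player $i$ has the strategy set $X_i=[0,m_i]$. In a *finite game* she has $X_i=\{0,1,\dots,m_i\}$. Payoffs $u_i$ are continuous on $X=\prod_i X_i$, and distances are measured in the maximum norm. The set of pure Nash equilibria is $E$. A *belief* of player $i$ is a probability measure $\mu$ on $X_{-i}$, and $u_i(y,\mu)$ is her expected payoff from $y\in X_i$.

Play starts at an integer time $t_0\ge1$ with arbitrary beliefs $\mu_i(t_0)$, so $t_0$ is the weight of the initial beliefs. A sequence of play $(x(t))_{t\ge t_0}$ generates the beliefs
$$\mu_i(t+1)=\frac{t\,\mu_i(t)+\delta_{x_{-i}(t)}}{t+1},$$
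where $\delta$ denotes a point mass. The *error* in round $t$ is
$$e(t)=\max_i\Big[\max_y u_i(y,\mu_i(t))-u_i(x_i(t),\mu_i(t))\Big].$$

**Definition 1** *A sequence of play is an* FP process *if $e(t)=0$ for all $t$. For $\epsilon\ge0$, it is an* $\epsilon$-FP process *if $\limsup_{T\to\infty}\frac1T\sum_{t\le T}e(t)\le\epsilon$.*

No tie-breaking rule is imposed. When $E$ is nonempty, we measure the distance of beliefs from equilibrium by
$$\rho(t)=\min_{x\in E}\ \max_i\int\|y-x_{-i}\|\,d\mu_i(t)(y).$$

### 2.2 Diminishing Marginal Returns and Monotone Aggregation

**Definition 2** *A game has* diminishing marginal returns *(DMR) if each $u_i$ is strictly concave in $x_i$. In a finite game this means that $u_i(k+1,x_{-i})-u_i(k,x_{-i})$ is strictly decreasing in $k$.*

Consider an interval game with DMR. Every belief $\mu$ has a unique best response $B_i(\mu)$. The set of beliefs is compact in the weak topology, and $B_i$ is continuous by the maximum theorem. We write
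$$r_i(x)=B_i(\delta_{x_{-i}}),\qquad b_i(t)=B_i(\mu_i(t)).$$
All Nash equilibria are pure, and $E$ is nonempty by Brouwer's theorem. We say that a process *approaches equilibrium* if $\rho(t)\to0$. By uniform continuity of $B_i$, the distance from $b(t)$ to $E$ then tends to zero. In an FP process $x(t)=b(t)$, so actual play approaches $E$ as well.

Let $S(x)=\sum_jx_j$.

**Definition 3** *An interval game with DMR is* monotone aggregative *if $r_i(x)=R_i(S(x)-x_i)$, where the functions $R_i$ are either all nondecreasing (*complements*) or all nonincreasing (*substitutes*).*

The monotonicity requirement is ordinal. If payoffs depend on the opponents only through their total, it follows from the single-crossing property of Milgrom and Shannon (1994) or from its dual.

We also need the continuous-time process.

**Definition 4** *In an interval game with DMR, a* CFP path *is a continuous map $z:[1,\infty)\to X$ such that, for some beliefs $\nu_i(1)$,*
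$$z_i(\tau)=B_i(\nu_i(\tau)),\qquad \nu_i(\tau)=\frac1\tau\Big(\nu_i(1)+\int_1^\tau\delta_{z_{-i}(\sigma)}\,d\sigma\Big).\tag{1}$$

## 3 Some Properties of FP in Games with DMR

Throughout this section the game is an arbitrary interval game with DMR.

**Lemma 1** *(i) For each $\eta>0$ there is $\kappa>0$ such that $e(t)<\kappa$ implies $\|x(t)-b(t)\|<\eta$.*

*(ii) There is a function $\omega$, with $\omega(\alpha)\to0$ as $\alpha\to0$, such that $\|b(t')-b(t)\|\le\omega(1-t/t')$ for every sequence of play and all $t\le t'$. The same bound holds for CFP paths.*

*Proof* On the compact set of pairs $(y,\mu)$ with $|y-B_i(\mu)|\ge\eta$, the loss $u_i(B_i(\mu),\mu)-u_i(y,\mu)$ is continuous and positive. This gives (i).

The function $|B_i((1-\alpha)\mu+\alpha\nu)-B_i(\mu)|$ is continuous on a compact set of triples $(\alpha,\mu,\nu)$ and vanishes at $\alpha=0$. The belief at time $t'$ is such a mixture of the belief at time $t$, with $\alpha=1-t/t'$. This gives (ii). □

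Suppose that $\epsilon_k>0$, $\epsilon_k\to0$, and that $x^k$ is an $\epsilon_k$-FP process for each $k$. Call a sequence of rounds $t_k$ *late* if $t_k\to\infty$ and $\frac1T\sum_{t\le T}e^k(t)\le2\epsilon_k$ for all $T\ge t_k$.

**Lemma 2** *(i) Let $(t_k)$ be late. After passing to a subsequence, there is a CFP path $z$ such that $b^k(T_k)\to z(\tau)$ and $\mu_i^k(T_k)\to\nu_i(\tau)$ whenever $T_k\ge t_k$ and $T_k/t_k\to\tau$.*

*(ii) A constant CFP path is an equilibrium. If the path in (i) is constant, then $\limsup_k\rho^k(T_k)\le\operatorname{diam}(X)/\tau$.*

*(iii) If $z$ is a CFP path, the paths $\tau\mapsto z(k\tau)$, $k\in\mathbb N$, have a subsequence that converges to a CFP path.*

*Proof* (i) By Lemma 1(ii) and the Arzelà–Ascoli theorem, we may assume that $b^k(\lfloor\tau t_k\rfloor)$ converges locally uniformly to a continuous function $z(\tau)$. We may also assume that $\mu_i^k(t_k)$ converges to some $\nu_i(1)$. Fix $\eta>0$. By Lemma 1(i), the number of rounds up to $T_k$ with $\|x^k(t)-b^k(t)\|\ge\eta$ is at most $2\epsilon_kT_k/\kappa=o(t_k)$. Hence $\mu_i^k(T_k)$ converges to the measure $\nu_i(\tau)$ in (1). Continuity of $B_i$ gives $z_i(\tau)=B_i(\nu_i(\tau))$.

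(ii) If $z\equiv x$, then $\nu_i(\tau)$ puts mass at least $1-1/\tau$ on $x_{-i}$. Letting $\tau\to\infty$ gives $x_i=r_i(x)$. The bound follows.

(iii) Each of these paths is a CFP path, with initial beliefs $\nu_i(k)$. The compactness argument of (i) lets us pass to the limit in (1). □

We call the path in (i) a *limit path*.

Part (i) of the next lemma is a version of the Improvement Principle of Monderer and Sela (1997), on which Berger's proof rests. Part (ii) uses the familiar fact that continuous-time FP incurs no regret (cf. Monderer et al., 1997).

**Lemma 3** *Let $z$ be a CFP path.*

*(i) If $z_i(\tau)<r_i(z(\tau))$, then $z_i$ is nondecreasing near $\tau$. If $z_i(\tau)>r_i(z(\tau))$, it is nonincreasing near $\tau$.*

*(ii) If $z_i=r_i(z)$ on an interval, then $z_i$ is constant on it.*

*(iii) If $z$ is not constant, there are $i$ and $\tau$ such that $z_i(\tau)\ne r_i(z(\tau))$ and $z_i$ is not constant on any neighborhood of $\tau$.*

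*Proof* (i) In the first case, choose $y$ and an interval $J$ around $\tau$ on which $z_i<y<r_i(z)$. Take $\sigma<\sigma'$ in $J$. The belief $\nu_i(\sigma')$ is a mixture of $\nu_i(\sigma)$ and of point beliefs whose best responses exceed $y$. Against each of these, the payoff is strictly increasing on $[0,z_i(\sigma)]$. Hence $z_i(\sigma')\ge z_i(\sigma)$. The second case is symmetric.

(ii) Put $V(y,\sigma)=\sigma u_i(y,\nu_i(\sigma))$ and $V^*(\sigma)=\max_yV(y,\sigma)$. For $\sigma<\sigma'$,
$$V^*(\sigma')\ge V(z_i(\sigma),\sigma')=V^*(\sigma)+\int_\sigma^{\sigma'}u_i(z_i(\sigma),z_{-i}(v))\,dv.$$
Let $\tau<\tau'$ lie in the given interval. Summing over ever finer partitions of $[\tau,\tau']$ gives
$$V^*(\tau')\ge V^*(\tau)+\int_\tau^{\tau'}u_i(z(v))\,dv.$$
Since $z_i(v)$ is a best response to $z_{-i}(v)$, we also have
$$V^*(\tau')=V(z_i(\tau'),\tau')\le V(z_i(\tau'),\tau)+\int_\tau^{\tau'}u_i(z(v))\,dv.$$
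So $z_i(\tau')$ maximizes $V(\cdot,\tau)$, and therefore equals $z_i(\tau)$.

(iii) Suppose there are no such $i$ and $\tau$. Let $F$ be the nonempty closed set of times at which $z$ is not locally constant, and let $K(\sigma)=\{i:z_i(\sigma)\ne r_i(z(\sigma))\}$. Choose $\tau\in F$ with $K(\tau)$ of maximal size. On a small interval $J$ around $\tau$, the players in $K(\tau)$ do not move, and $K(\sigma)\supseteq K(\tau)$.

By maximality, $K(\sigma)=K(\tau)$ on $F\cap J$. The same holds on the rest of $J$, because $z$ is constant between any $\sigma\in J\setminus F$ and the next point of $F$ in the direction of $\tau$. By (ii), the players outside $K(\tau)$ do not move on $J$ either. This contradicts $\tau\in F$. □

The last lemma of this section adapts a standard Lyapunov argument (cf. Benaïm et al., 2005) to a family of functions, none of which needs to be a strict Lyapunov function.

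**Lemma 4** *Let $P_1,P_2,\dots$ be continuous functions on $X$ such that*

*(a) each $P_j$ is nondecreasing along every CFP path;*

*(b) along each nonconstant CFP path, some $P_j$ is nonconstant;*

*(c) each set $P_j(E)$ is finite.*

*Then for every $\eta>0$ there is $\epsilon>0$ such that every $\epsilon$-FP process satisfies $\limsup_t\rho(t)\le\eta$.*

*Proof* We first observe that if $P_j$ is constant along a CFP path $z$, then its value lies in $P_j(E)$. Indeed, by (a), every function of the family converges along $z$. All of them are therefore constant along the path given by Lemma 2(iii). By (b) that path is constant, so it is an equilibrium, at which $P_j$ takes the value in question.

Now suppose the conclusion fails for some $\eta$. Then there are $\epsilon_k$-FP processes with $\epsilon_k\to0$ and $\limsup_t\rho^k(t)>\eta$. Let $\alpha_{jk}$ and $\beta_{jk}$ be the lower and upper limits of $P_j(b^k(t))$ as $t\to\infty$. We claim that $\beta_{jk}-\alpha_{jk}\to0$ as $k\to\infty$, for each $j$.

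If not, there are $v'<v$ with $v\notin P_j(E)$ and $\alpha_{jk}<v'<v<\beta_{jk}$ along a subsequence. We can then choose late rounds $t_k$, and rounds $t_k'>t_k$, with
$$P_j(b^k(t_k))\ge v,\qquad P_j(b^k(t))<v\ \text{ for }t_k<t\le t_k',\qquad P_j(b^k(t_k'))\le v'.$$
A limit path $z$ has $P_j(z(1))=v$. If $t_k'/t_k$ has a bounded subsequence, then $P_j(z(\tau))\le v'$ for some $\tau$, contrary to (a). Otherwise $P_j(z(\tau))\le v$ for all $\tau$, so $P_j\equiv v$ along $z$, contrary to our first observation. This proves the claim.

Fix $\tau>\max(1,\operatorname{diam}(X)/\eta)$. Choose $T_k$ with $\rho^k(T_k)>\eta$, and put $t_k=\lfloor T_k/\tau\rfloor$. By taking $T_k$ large we can ensure that $(t_k)$ is late and that
$$\alpha_{jk}-1/k\le P_j(b^k(t))\le\beta_{jk}+1/k\qquad\text{for all }j\le k\text{ and }t\ge t_k.$$
By the claim, every $P_j$ is constant along a limit path. By (b) the path is constant, and this contradicts Lemma 2(ii). □

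## 4 Fictitious Play in Monotone Aggregative Games

The natural candidate for a Lyapunov function is the potential of Dubey et al. (2006). Without smoothness, however, we have no control over its values on $E$, and CFP paths are only known to be continuous. We use instead one piecewise linear function for each level of the total. Families of Lyapunov functions of a similar kind occur in models of phase separation (Novick-Cohen and Pego, 1991).

Fix a monotone aggregative game. Each $R_i$ is continuous, and we extend it to $\mathbb R$ by keeping it constant beyond each end of its domain. For a level $c\in\mathbb R$, partition $X_i$ into
$$U_i=\{y:R_i(c-y)>y\},\quad D_i=\{y:R_i(c-y)<y\},\quad Z_i=\{y:R_i(c-y)=y\}.$$
Call $c$ *regular* if every $Z_i$ is finite.

**Lemma 5** *Almost every level is regular.*

*Proof* If $y\in Z_i$, then $s=c-y$ solves $s+R_i(s)=c$. On any compact interval, $s+R_i(s)$ is continuous and of bounded variation. By Banach's (1925) indicatrix theorem, such a function takes almost every value only finitely often. □

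Let $c$ be regular. Writing $|\cdot|$ for length, put
$$f_i^+(y)=|U_i\cap[0,y]|,\qquad f_i^-(y)=-|D_i\cap[0,y]|=f_i^+(y)-y.$$
The *rising side* of $c$ is $\{x:S(x)>c\}$ in the case of complements, and $\{x:S(x)<c\}$ in the case of substitutes. The *falling side* is given by the opposite strict inequality. Comparing $r_i(x)=R_i(S(x)-x_i)$ with $R_i(c-x_i)$ shows that
$$\begin{aligned}x_i\in U_i&\ \Longrightarrow\ x_i<r_i(x)&&\text{on the rising side and on }\{S=c\},\\ x_i\in D_i&\ \Longrightarrow\ x_i>r_i(x)&&\text{on the falling side and on }\{S=c\}.\end{aligned}\tag{2}$$
Define
$$P_c(x)=\begin{cases}\sum_if_i^+(x_i)&\text{on the rising side and on }\{S=c\},\\[2pt] c+\sum_if_i^-(x_i)&\text{on the falling side.}\end{cases}$$
The two expressions differ by $S(x)-c$, so $P_c$ is continuous.

**Lemma 6** *Let $c$ be regular and let $z$ be a CFP path. While $z$ stays on the rising side, each $f_i^+(z_i)$ is nondecreasing. While it stays on the falling side, each $f_i^-(z_i)$ is nondecreasing. Moreover, $P_c(z)$ is nondecreasing on $[1,\infty)$.*

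*Proof* Suppose $z$ is on the rising side during $[\sigma,\sigma']$ and $f_i^+(z_i(\sigma'))<f_i^+(z_i(\sigma))$. Then some $y\in U_i$ satisfies $z_i(\sigma')<y<z_i(\sigma)$. Consider the last time in $[\sigma,\sigma']$ at which $z_i=y$. By (2) and Lemma 3(i), $z_i$ is nondecreasing near this time, yet it is below $y$ immediately afterwards. This is a contradiction. The falling side is symmetric.

Let $F$ be the closed set of times that have no neighborhood on which $P_c(z)$ is nondecreasing. We have just shown that $S(z)=c$ on $F$. Suppose $F$ is nonempty, and choose $\tau\in F$ so that $K=\{i:z_i(\tau)\notin Z_i\}$ has maximal size. On a sufficiently small interval $J$ around $\tau$, the following hold.

- If $z_i(\tau)\in U_i$, then $z_i$ stays in $U_i$ and is nondecreasing, by (2) and Lemma 3(i).
- If $z_i(\tau)\in D_i$, then $z_i$ stays in $D_i$, so $f_i^+(z_i)$ is constant.
- If $i\notin K$ and $\sigma\in F\cap J$, then $z_i(\sigma)\in Z_i$ by maximality. As $Z_i$ is finite, $z_i(\sigma)=z_i(\tau)$.

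Hence $P_c(z)=\sum_if_i^+(z_i)$ is nondecreasing on the set $F\cap J$.

Now take $\sigma<\sigma'$ in $J$. If $[\sigma,\sigma']$ misses $F$, then $P_c(z(\sigma))\le P_c(z(\sigma'))$. Otherwise let $\sigma_1$ and $\sigma_2$ be the first and last points of $F$ in $[\sigma,\sigma']$. Then
$$P_c(z(\sigma))\le P_c(z(\sigma_1))\le P_c(z(\sigma_2))\le P_c(z(\sigma')).$$
So $P_c(z)$ is nondecreasing on $J$, which contradicts $\tau\in F$. □

**Lemma 7** *Let $C$ be a set of regular levels that is dense in $\mathbb R$. Along each nonconstant CFP path, some $P_c$ with $c\in C$ is nonconstant. Each set $P_c(E)$ with $c\in C$ is finite.*

*Proof* Take $i$ and $\tau$ from Lemma 3(iii), and suppose $z_i(\tau)<r_i(z(\tau))$. Choose $c\in C$ such that $z(\tau)$ lies on the rising side, and so close to $S(z(\tau))$ that $z_i(\tau)\in U_i$. Near $\tau$, the function $P_c(z)$ is the sum of the nondecreasing terms $f_j^+(z_j)$. The $i$-th term equals $z_i$ plus a constant, so the sum is not constant. If $z_i(\tau)>r_i(z(\tau))$, use the falling side and $D_i$ instead.

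By (2), an equilibrium on the rising side or on $\{S=c\}$ has $x_i\notin U_i$ for all $i$. An equilibrium on the falling side has $x_i\notin D_i$ for all $i$. Since $Z_i$ is finite, $f_i^+$ takes finitely many values outside $U_i$, and $f_i^-$ takes finitely many values outside $D_i$. □

By Lemma 5 we can choose a countable dense set $C$ of regular levels. Lemmas 6 and 7 show that the family $(P_c)_{c\in C}$ satisfies the hypotheses of Lemma 4. This proves our main result.

**Theorem 1** *Consider a monotone aggregative interval game with DMR and any number of players. For every $\eta>0$ there is $\epsilon>0$ such that every $\epsilon$-FP process satisfies $\limsup_t\rho(t)\le\eta$. In particular, every FP process, and every sequence of play whose average error vanishes, approaches the set of pure Nash equilibria.*

If $E$ is finite, each such process converges to a single equilibrium, because $\|b(t+1)-b(t)\|\to0$.

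**Corollary 1** *In such a game, suppose that players randomize and that the conditional expectation of $e(t)$ given the past tends to zero almost surely. Then, almost surely, $\rho(t)\to0$, and for each $\eta>0$ the conditional probability that $x(t)$ lies farther than $\eta$ from $E$ tends to zero.*

*Proof* By the strong law for bounded martingale differences, the average error vanishes almost surely. So $\rho(t)\to0$ and $b(t)$ approaches $E$. The last assertion follows from Lemma 1(i) and Markov's inequality. □

The corollary covers exponential weights, where $x_i(t)$ has density proportional to $\exp(\beta_i(t)u_i(\cdot,\mu_i(t)))$ and $\beta_i(t)\to\infty$ at any rate. Indeed, by uniform continuity, the strategies that lose at most $\gamma$ have length at least some $\ell(\gamma)>0$. A loss above $2\gamma$ therefore has probability at most $m_ie^{-\beta_i(t)\gamma}/\ell(\gamma)$.

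Theorem 1 also applies to mean-based algorithms (Braverman et al., 2018) run on a finite grid, with a tolerance that vanishes over time. On a fine enough grid they almost surely generate an $\epsilon$-FP process, so beliefs end up as close to equilibrium as we wish.

**Corollary 2** *Consider a Cournot oligopoly with capacities $m_i$, continuous convex costs, and a $C^2$ inverse demand $p$ with $p'(S)<0$ and $p'(S)+x_ip''(S)\le0$ on $X$. Each firm may evaluate its profit by any continuous, strictly increasing, concave utility function. Then the conclusions of Theorem 1 and Corollary 1 hold.*

*Proof* Since $2p'+x_ip''<0$, profit is strictly concave in $x_i$, and so is its utility. The utility function does not affect $r_i$. Profit has decreasing differences in own and rival output, so $R_i$ is nonincreasing. □

## 5 Fictitious Play in Finite Aggregative Games

Now let the game be finite, with payoffs $u_i(x_i,s_i)$, where $s_i=S(x)-x_i$. Put
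$$d_i(k,s)=u_i(k+1,s)-u_i(k,s).$$

**Definition 5** *The game is* nondegenerate *if no $d_i(k,s)$ is zero. It has* ordinal complementarities *(OC) if $d_i(k,s)>0$ implies $d_i(k,s')>0$ for all $s'>s$.*

For two players, Berger's conditions imply these. In this section we assume nondegeneracy, OC and DMR.

Let $\theta_i(k)$ be the least $s$ with $d_i(k,s)>0$, or $1+\sum_{j\ne i}m_j$ if there is none. By DMR, $\theta_i$ is nondecreasing, so $\varphi_i(k)=k+\theta_i(k)$ is strictly increasing. If $d_i(k,\cdot)$ changes sign, put
$$p_i(k)=\frac{d_i(k,\theta_i(k))}{d_i(k,\theta_i(k))-d_i(k,\theta_i(k)-1)}\in(0,1).$$
Call the game *resonant* if $\sum_{i\in K}p_i(k_i)$ is an integer for some nonempty set $K$ of players and some strategies $k_i$. The resonant games form a relatively closed null set in the class considered.

The main difficulty in Berger's proof is that players may switch simultaneously. We use a discrete form of the best-response potential (cf. Kukushkin, 2004, and Dubey et al., 2006). It is convex in the total, and this takes care of simultaneous switches.

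**Lemma 8** *In every FP process, $S(x(t))$ is eventually equal to a constant $S^*$. From some time on, player $i$ can switch only between $k$ and $k+1$, where $\varphi_i(k)=S^*$.*

*Proof* Let $G_i(k,t)$ be $t$ times the expectation of $d_i(k,\cdot)$ under $\mu_i(t)$. Then
$$G_i(k,t+1)=G_i(k,t)+d_i(k,s_i(t)).$$
By DMR there is $\gamma>0$ with $G_i(k,t)-G_i(k+1,t)\ge\gamma t$. Hence $G_i(k,t)\le0$ if $x_i(t)\le k$, and $G_i(k,t)\ge0$ if $x_i(t)>k$.

A switch from a strategy at most $k$ to one at least $k+2$ requires $G_i(k+1,t)\le-\gamma t$ and $G_i(k+1,t+1)\ge0$. This is impossible for large $t$, since the increments are bounded. Downward switches are symmetric. So eventually all switches have length one.

Write $S=S(x(t))$. A switch from $k$ to $k+1$ requires $d_i(k,S-k)\ge0$, which by nondegeneracy means $S\ge\varphi_i(k)$. A switch from $k+1$ to $k$ requires $d_i(k,S-k-1)\le0$, which by OC means $S\le\varphi_i(k)$. Define
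$$Q(x)=\tfrac12S(x)^2-\sum_i\sum_{k<x_i}\varphi_i(k).$$
Suppose each switching player $i$ moves between $k_i$ and $k_i+1$, and the total changes by $\Delta$. Then
$$Q(x(t+1))-Q(x(t))=\tfrac12\Delta^2+\sum_{i\text{ switching}}|S-\varphi_i(k_i)|.$$
Since $Q$ takes finitely many values, the right-hand side is eventually zero. □

**Theorem 2** *Consider a nondegenerate finite aggregative game with OC, DMR and any number of players. In every FP process, each player's empirical frequencies and her belief about the opponents' total converge. Every strategy she uses infinitely often is a best response to the limiting belief. If the game is not resonant, play is eventually constant at a strict Nash equilibrium.*

*Proof* Let $K$ be the set of players who switch infinitely often. By Lemma 8, each $i\in K$ eventually uses only $k_i$ and $k_i+1$, where $\varphi_i(k_i)=S^*$. When she plays $k_i$ she faces the total $\theta_i(k_i)$, and when she plays $k_i+1$ she faces $\theta_i(k_i)-1$.

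Thus $G_i(k_i,t)$ rises when it is negative and falls when it is positive, so it is bounded. Dividing by $t$ shows that the frequency of $k_i+1$ converges to $p_i(k_i)$. Since $s_i(t)=S^*-x_i(t)$ eventually, every player's belief about the total converges. The best-response property passes to the limit.

Averaging the identity $S(x(t))=S^*$ over time shows that $\sum_{i\in K}p_i(k_i)$ is an integer. In a nonresonant game $K$ is therefore empty. Play is then eventually constant at an equilibrium, which is strict by nondegeneracy and DMR. □

For $n=2$ the limiting beliefs form a Nash equilibrium, and we recover Berger's theorem.

With more players, resonance can matter. Take three players with strategies $0$ and $1$, and let $d_i(0,s)=-2,1,2$ for $s=0,1,2$. Start at $t_0=1$ with expected gains $\frac12,-\frac12,-\frac32$. The players then take turns in choosing $1$, each with frequency $\frac13$. Against independent play with these frequencies the gain from choosing $1$ is $-\frac29$, so they are not a Nash equilibrium.

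## 6 Weighted Aggregates

We return to interval games. Let $W=(w_{gh})$ be a real square matrix indexed by a finite set of *types*.

**Definition 6** *A* smooth $W$-game *is an interval game with $C^2$ payoffs and $\partial^2u_i/\partial x_i^2<0$, in which each player $i$ has a type $g(i)$ and*
$$r_i(x)=R_i(s_i),\qquad s_i=\sum_{j\ne i}w_{g(i)g(j)}x_j,$$
*with $R_i$ nondecreasing. A type may have any number of players, including none.*

Negative weights describe substitutes. We call $W$ *reciprocal* if there are numbers $\lambda_g>0$ with $\lambda_gw_{gh}=\lambda_hw_{hg}$ for all $g,h$. We call it *irreducible* if the directed graph of its nonzero off-diagonal entries is strongly connected.

Bayer et al. (2021) show that reciprocity characterizes the existence of a quadratic best-response potential in network public goods games. Ewerhart (2017) derives related necessary conditions for ordinal potentials. The next proof uses the potential of Dubey et al. (2006).

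**Lemma 9** *If $W$ is reciprocal, every FP process in a smooth $W$-game approaches equilibrium.*

*Proof* Write $\lambda_i$ and $w_{ij}$ for $\lambda_{g(i)}$ and $w_{g(i)g(j)}$. Extend $R_i$ to a continuous nondecreasing map of $\mathbb R$ onto $\mathbb R$, and put $\theta_i(y)=\min\{s:R_i(s)\ge y\}$. Near any pair $(y,s)$ with $y\ne R_i(s)$, the difference $s-\theta_i(y)$ has the sign of $R_i(s)-y$ and is bounded away from zero. Let
$$P(x)=\tfrac12\sum_{i\ne j}\lambda_iw_{ij}x_ix_j-\sum_i\lambda_i\int_0^{x_i}\theta_i(y)\,dy.$$

The maximizer of a sum of two strictly concave functions lies between their maximizers. Hence $x_i(t+1)$ lies between $x_i(t)$ and $r_i(x(t))$. Also $|x_i(t+1)-x_i(t)|=O(1/t)$, because $t\,u_i(\cdot,\mu_i(t))$ has second derivative at most $-\gamma t$ for some $\gamma>0$, while the added term has bounded slope. By reciprocity,
$$P(x(t+1))-P(x(t))=\sum_i\lambda_i\int_{x_i(t)}^{x_i(t+1)}\big(s_i(t)-\theta_i(y)\big)\,dy+O(t^{-2}).$$
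Each integral is nonnegative. Since $P$ is bounded, their sum over all rounds is finite.

Suppose $\rho(t)\not\to0$. By Lemma 2(ii), some sequence $t_k\to\infty$ has a nonconstant limit path $z$. Take $i$ and $\tau$ from Lemma 3(iii), and take $\sigma<\sigma'$ close to $\tau$ with $z_i(\sigma)\ne z_i(\sigma')$. For large $k$, player $i$'s integrand is bounded away from zero in the rounds between $\sigma t_k$ and $\sigma't_k$, and so is her total displacement. These rounds contribute at least a fixed positive amount to the sum, for every large $k$. This contradicts its convergence. □

For the converse we first extract a rotation from $W$. We then turn it into a cycle of best responses, and finally make FP follow that cycle.

**Lemma 10** *If $W$ is irreducible and not reciprocal, there are a nonempty set $C$ of types and complex numbers $(\xi_g)_{g\in C}$ with*
$$\operatorname{Im}\Big(\bar\xi_g\sum_{h\in C}w_{gh}\xi_h\Big)>0\qquad\text{for all }g\in C.\tag{3}$$

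*Proof* Write $[\xi,\xi']=\operatorname{Im}(\bar\xi\xi')$, which is antisymmetric. If $w_{gh}w_{hg}<0$ for some pair, take $C=\{g,h\}$ and $[\xi_g,\xi_h]=\operatorname{sgn}w_{gh}$. Assume there is no such pair.

For a cycle of at least three distinct types, compare the product of the absolute weights in the forward direction with that in the backward direction. Call the cycle *unbalanced* if the forward product is larger. If there were no unbalanced cycle, irreducibility would give $w_{hg}\ne0$ whenever $w_{gh}\ne0$. The positive ratios $w_{gh}/w_{hg}$ would then multiply to one around every cycle, and $W$ would be reciprocal. So we can take a shortest unbalanced cycle $C$.

This cycle has no chord. For suppose that $g$ and $h$ are not consecutive on it, and that $w_{gh}$ or $w_{hg}$ is nonzero. Let $F_1,F_2>0$ be the forward products from $g$ to $h$ and from $h$ to $g$, and let $F_1',F_2'$ be the corresponding backward products. Shorter cycles are not unbalanced in either direction, so
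$$F_1|w_{hg}|=F_1'|w_{gh}|,\qquad F_2|w_{gh}|=F_2'|w_{hg}|.$$
Both weights are then nonzero, and $F_1F_2=F_1'F_2'$, a contradiction.

Label the cycle $1,\dots,q$ modulo $q$. The ratios $|w_{j,j-1}|/|w_{j,j+1}|$ have product less than one. Hence there are $A_j>0$ with $|w_{j,j+1}|A_j>|w_{j,j-1}|A_{j-1}$ for all $j$. Condition (3) follows if
$$[\xi_j,\xi_{j+1}]=A_j\operatorname{sgn}w_{j,j+1}\qquad\text{for all }j.$$
To achieve this, put $\xi_1=1$ and choose $\xi_2,\dots,\xi_{q-1}$ successively. Each must lie on a line that misses the origin, so $\xi_{q-1}$ can be taken nonreal. The two remaining equations are then independent real-linear equations for $\xi_q$. □

**Lemma 11** *Let $W$ be irreducible and not reciprocal. There are players with types, a box $X$, smooth nondecreasing functions $R_i:\mathbb R\to X_i$, and a simple cycle of vertices $v^0,v^1,\dots,v^L=v^0$ along edges of $X$, with the following properties. Every player moves along some edge of the cycle. If $i=i_l$ is the player who moves along edge $l$, from $v^l$ to $v^{l+1}$, then*
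$$R_i(s_i)=v_i^{l+1}\quad\text{on a neighborhood of edges }l,\ l+1\text{ and }l+2.\tag{4}$$

*Proof* Take $C$ and $\xi$ from Lemma 10. By (3), $\sum_{h\in C}w_{gh}\xi_h=(\alpha_g+\mathrm i\beta_g)\xi_g$ with $\alpha_g$ real and $\beta_g>0$. The functions $y_g(\tau)=|\xi_g|+\operatorname{Re}(\xi_ge^{\mathrm i\tau})$ therefore satisfy
$$\sum_{h\in C}w_{gh}y_h=\text{const}+\alpha_gy_g+\beta_g\dot y_g.\tag{5}$$

For a large integer $M$, give each type $g\in C$ exactly $M$ players, with strategy set $[0,m_g]$, where $m_g=2|\xi_g|/M$. Let the $k$-th of them switch from $0$ to $m_g$ when $y_g$ rises through $(k-\frac12)m_g$, and back when it falls through this level. Order simultaneous switches arbitrarily. One period gives a closed walk along edges, in which each player switches once up and once down.

The total of type $g$ always differs from $y_g$ by $O(1/M)$. At a switch of a player of type $g$ we have $\dot y_g^2=y_g(2|\xi_g|-y_g)\ge|\xi_g|^2/M$. By (5), the value of $s_i$ at her upward switch exceeds its value at her downward switch by at least
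$$2\beta_g|\xi_g|/\sqrt M-O(1/M).$$

Pass to a shortest closed segment of the walk, and delete the players who do not move in it. This shifts each $s_i$ by a constant and preserves the gaps. For large $M$ the gaps are positive, so the segment does not traverse a single edge back and forth. It is therefore a simple cycle.

Along three consecutive edges, $s_i$ changes by only $O(1/M)$. For large $M$ we can thus let $R_i$ rise smoothly from the bottom to the top of $X_i$ within the middle third of the gap. This gives (4). □

**Lemma 12** *The functions $R_i$ of Lemma 11 are the best responses of a smooth $W$-game in which some FP process does not approach equilibrium.*

*Proof* We choose payoffs for which a player's stakes are high only when it is her turn to move. Measure strategies in units that make $X$ the unit cube, and extend $v^l$ and $i_l$ periodically. By (4), any three consecutive movers are distinct. Fix $\eta\in(0,1/10)$ such that (4) holds within distance $2\eta$ of the edges concerned. Put
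$$\Gamma=2/\eta,\qquad c=\eta^L\Gamma^{-L^2}/n.$$
Then choose $\zeta\in(0,\eta)$ so small, and $t_0$ so large, that
$$\frac1c\Big(\frac\zeta\eta+\frac\zeta{\eta^2}+\frac1{t_0}\Big)\le\frac\eta L.\tag{6}$$

*The game.* For $\alpha\in\{0,\zeta\}$, let $T_l(\alpha)$ be the set of $x\in X$ with
$$|x_j-v_j^l|\le3\eta+\alpha\ \text{ for all }j\ne i_l,\qquad |x_j-v_j^l|\le\eta+\alpha\ \text{ for }j=i_{l-1}.$$
These conditions do not involve $x_{i_l}$. Choose a smooth function $a_i:X_{-i}\to[\zeta,1]$ that equals $1$ on the sets $T_l(0)$ with $i_l=i$, and equals $\zeta$ outside the union of the corresponding sets $T_l(\zeta)$. Let
$$u_i(x)=-a_i(x_{-i})\,\big(x_i-R_i(s_i)\big)^2.$$
This is a smooth $W$-game. Put $H_i(t)=t\int a_i\,d\mu_i(t)$, so that $H_i(t)\le t$. A best response is an $a_i$-weighted mean of $r_i$, and so FP takes the form
$$H_i(t+1)=H_i(t)+a_i,\qquad x_i(t+1)-x_i(t)=\frac{a_i}{H_i(t+1)}\big(r_i(x(t))-x_i(t)\big),\tag{7}$$
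where $a_i$ is evaluated at $x_{-i}(t)$.

Let $\mu_i(t_0)$ be the point mass at $v^l_{-i}$, where $l$ is the largest negative index with $i_l=i$. Then $H_i(t_0)=t_0$ and $x(t_0)=v^0$. Let $t_{l+1}$ be the first time after $t_l$ at which $x_{i_l}$ is within $\eta$ of $v^{l+1}_{i_l}$. *Stage $l$* consists of the rounds $t_l\le t<t_{l+1}$.

We prove by induction that $t_l$ is finite and that the following hold at time $t_l$.

(I) Players $i_{l-1}$ and $i_{l-2}$ are within $\eta$ of their coordinates of $v^l$. Each player $j$ is within $\eta(1+k/L)$ of $v_j^l$, where $k\in\{0,\dots,L-1\}$ is least with $i_{l-1-k}=j$.

(II) $H_j(t_l)\ge ct_l$ for all $j$.

Both hold for $l=0$. Assume that they hold up to $l$.

*Stage $l$ follows edge $l$.* Consider the rounds of stage $l$ for as long as $x(t)$ stays within $2\eta$ of edge $l$. By (4) and (7), players $i_{l-1}$ and $i_{l-2}$ stay within $\eta$ of their coordinates of $v^l$. Hence $x(t)\in T_l(0)$.

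For $i=i_l$, it follows that $H_i$ grows by one per round, and that the product $H_i\,|x_i-v_i^{l+1}|$ is a constant no larger than $t_l$. Since $|x_i-v_i^{l+1}|>\eta$ during the stage, there are at most $t_l/\eta$ such rounds. In at most $\zeta t_l/\eta^2+1$ of them we have $|x_i-v_i^{l+1}|\le\eta+\zeta$. Call these rounds *final*.

Disjoint edges of the cube are at distance one, and $T_k(\zeta)$ lies within $4\eta$ of edge $k$. So $x(t)\in T_k(\zeta)$ requires $k\equiv l-1$, $l$ or $l+1$ modulo $L$, and the last case occurs only in final rounds. Every player $j\notin\{i_l,i_{l-1},i_{l-2}\}$ therefore has $a_j=\zeta$ outside the final rounds. By (II), (6) and (7), she moves by at most $\eta/L$ in total.

Consequently $x(t)$ stays within $2\eta$ of edge $l$ throughout the stage. Moreover $t_{l+1}\le\Gamma t_l$, and (I) holds at $t_{l+1}$.

*The weights stay comparable.* Player $i_l$ starts the stage within $2\eta$ of $v^l_{i_l}$ and moves by at most $1/H_{i_l}(t_l)$ per round. She thus remains within $3\eta$ of that point for at least $\eta H_{i_l}(t_l)$ rounds of the stage. In these rounds $x(t)\in T_{l-1}(0)$, so
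$$H_{i_{l-1}}(t_{l+1})\ge\eta\,H_{i_l}(t_l).\tag{8}$$

If $l+1\le L^2$, then $H_j(t_{l+1})\ge t_0\ge\Gamma^{-L^2}t_{l+1}$, and (II) holds. Otherwise put $l'=l+1-L^2$. Every round adds at least one to $\sum_jH_j$, so some player $i_k$ has $H_{i_k}(t_{l'})\ge t_{l'}/n$. By (8) and periodicity, after $L$ more stages $H_{i_{k-1}}\ge\eta t_{l'}/n$. After $2L$ stages $H_{i_{k-2}}\ge\eta^2t_{l'}/n$, and so on. After $L^2$ stages every player has
$$H_j\ge\eta^Lt_{l'}/n\ge ct_{l+1}.$$
This completes the induction.

At each time $t_l$, player $i_l$ is at distance at least $1-2\eta$ from $r_{i_l}(x(t_l))$. Hence $x(t)$ does not approach $E$, and $\rho(t)\not\to0$. □

Lemmas 9 and 12 give the characterization.

**Theorem 3** *Let $W$ be irreducible. Every FP process in every smooth $W$-game approaches equilibrium if and only if $W$ is reciprocal. The "if" part does not need irreducibility.*

Two cases show how the hypotheses of Theorem 1 are used. The matrix with rows $(1,1)$ and $(-1,-1)$ is not reciprocal, so Theorem 1 fails if some best responses rise with the total while others fall. A positive matrix with $w_{12}w_{23}w_{31}\ne w_{21}w_{32}w_{13}$ is not reciprocal either. The games of Lemma 12 then have ordinal complementarities, since $y'>y$ is preferred to $y$ exactly when $R_i(s_i)>(y+y')/2$. With many players, ordinal complementarities and DMR alone therefore do not ensure convergence, even when all weights are nearly equal.

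## 7 Discussion

Under diminishing marginal returns, a fictitious player moves towards her best response to the latest round of play. Cardinal payoffs determine only how fast she moves. We have shown that in monotone aggregative interval games these speeds cannot prevent convergence. With irreducible, nonreciprocal weights they can sustain a cycle.

The results have several limits. We do not treat the version of FP in which a player multiplies the marginal frequencies of her opponents, which differs from ours when $n\ge3$. Theorem 1 gives no rate, and when there are infinitely many equilibria it asserts convergence only to the set $E$. For finite games with substitutes we obtain only the approximate statement for fine grids. The counterexamples behind Theorem 3 use many players per type, heavily weighted initial beliefs, and stakes that depend on more than the weighted total. Finally, all our convergence results rely on diminishing marginal returns.
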